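# Stability of Queue-based CSMA with polynomial rates is monotone neither in the load nor in the exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Queue-based CSMA with fugacities $(1+q)^a$. Castiel proved a homogenized fluid limit under a mixing condition $2a\beta<1$, valid on a general interference graph until a queue empties. He continued it through zero on complete graphs, where a threshold on the load decides the outcome. We show that in general there is no such threshold. For every $a\in(0,1)$ and all disjoint compact sets $I_+\subset(0,1)$ and $I_-\subset(3/4,1)$, we construct a connected graph and a ray of positive arrival rates along which the network is positive recurrent at the loads in $I_+$ and transient at the loads in $I_-$. Stability can also be prescribed freely on any finite set of pairs (exponent, load) in $(0,1)\times(3/4,1)$. All our graphs admit $\beta=2$, so the mixing condition holds whenever $a<1/4$.

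## 1 Introduction

This paper asks how much of the fluid analysis of Queue-based CSMA (QB-CSMA) in [1] can be carried from complete to general interference graphs. On a complete graph, subcritical fluid limits are absorbed at zero and supercritical ones diverge. We build graphs that satisfy the homogenization hypothesis of [1] and on which stability is lost and recovered as often as we wish when all arrival rates are scaled up together. For instance, one network is transient at all loads in $[0.76,0.80]$ and positive recurrent at all loads in $[0.81,0.99]$. The main difficulty is to prove positive recurrence on a graph that is unstable with less traffic.

### 1.1 Motivation and context

#### 1.1.1 Queue-based CSMA and polynomial rates

QB-CSMA was introduced by Rajagopalan, Shah and Shin [12]. It is throughput optimal for slowly growing fugacities that also use an estimate of the largest queue [12, 13, 7]. Ghaderi, Borst and Whiting [6] proved that superlinear rules can be unstable. They suggested that any positive power can be unstable on a large enough graph, and argued informally that stability is kept when the schedule mixes fast.

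These results suggest that each network has a critical exponent, with stability below it and instability above it. Theorem 2.4 refutes this: a more aggressive rule can restore stability.

#### 1.1.2 Homogenization and fluid limits

Suppose that the spectral gap of the schedule, with queues frozen at $q$, is at least $c\|q+1\|_\infty^{-a\beta}$. Using the averaging method of [2], Castiel [1, Theorem 2.3] proves that if $2a\beta<1$, the fluid limit follows an ODE until one coordinate vanishes. For complete graphs and $a<1/2$ he obtains the limit for all times [1, Theorem 2.4].

For $a<1/4$, the first of these theorems applies to all our graphs at every load. Our examples show that absorption at subcritical loads does not follow from its hypothesis, even if the network is known to be stable at a higher load.

#### 1.1.3 Monotonicity

In [1, Section 6.1] it is proposed to approach other graphs through worst-case arrival rates, with the caveat that the backlog is not known to be monotone in the rates. Theorem 2.3 shows that such monotonicity fails on general graphs.

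Non-monotone stability regions are known in other models. Dumas [4] found one for a multiclass priority network, and Feige [5] gave a routing network that is unstable only at intermediate rates. In [3], stability depends on more than mean values. For queue-based random access, [6] shows that deleting an edge can destroy stability. We know of no earlier QB-CSMA network that is stabilized by more traffic or by a larger exponent.

We borrow three ideas. That many nodes with the same neighbours can imitate one aggressive node, and so sustain a wasteful schedule, comes from [6]. Lemma 4.2 adapts the observation in [1] that a queue much smaller than the total cannot decrease. The finite difference argument of Section 3 comes from approximation theory [9].

### 1.2 Organization of the paper

Section 2 describes the network and states the results and some preliminary estimates. Section 3 deduces the two main theorems from a switching result, Theorem 2.5. That result is proved in Section 4, up to a technical lemma proved in Section 5. The appendix treats the spectral gap and an isolated node.

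### 1.3 Notations and model description

The model is that of [1]. Let $G=(V,E)$ be a finite graph. A state is $x=(q,\sigma)$, where $q\in\mathbb N^V$ lists the queue lengths and $\sigma$ is the stable set of active nodes. Put $|x|=|q|=\sum_vq_v$ and
$$\Psi_+(q_v)=\frac{(1+q_v)^a}{1+(1+q_v)^a}\ge\frac12,\qquad \Psi_-=1-\Psi_+ .$$

Each node $v$ carries three independent Poisson processes:

- arrivals, at rate $\lambda_v>0$;
- potential services, at rate $1$, which remove a job if $v$ is active and nonempty;
- a *clock* of rate $1$, whose rings carry independent uniform marks in $[0,1]$.

When the clock of a node with no active neighbour rings, the node is active afterwards if and only if the mark is at most $\Psi_+(q_v)$. This defines an irreducible Markov process $X=(Q,\sigma)$, with generator $L$ and semigroup $P_t$.

We write $\xi_v=\sigma_v\mathbf 1\{q_v>0\}$. A node is *waiting* if neither it nor any neighbour is active, and $\iota_v$ is the indicator of this. For an event $\mathcal E$, we write $\mathbb P_\bullet(\mathcal E)$ for the function $x\mapsto\mathbb P_x(\mathcal E)$.

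The capacity region is the convex hull of the stable sets. A vector $\lambda^*\in(0,\infty)^V$ is *critical* if $\rho\lambda^*$ lies in this region exactly for $0\le\rho\le1$. The *load* of $\lambda=\rho\lambda^*$ is then $\rho$.

Let $Q^N(t)=Q(Nt)/N$. We call the network *linearly unstable* if it is transient and there are $q^0\in(0,\infty)^V$ and $c>0$ with the following property. Whenever $Q^N(0)\to q^0$, every limit point $\bar q$ of $Q^N$ almost surely satisfies $|\bar q(t)|\ge c(1+t)$ for all $t$.

## 2 Main results and heuristic

### 2.1 The network

The parameters are $\gamma\in(0,1/8)$, integers $m,n\ge1$, a number $\delta\in(0,1/(3n)]$, and two finite lists $b^+,b^-$ of numbers in $(0,1/2]$. The graph $G$ and the vector $\lambda^*$ are as follows.

- Three *hubs* $z_1,z_2,z_3$ form a triangle. Each has $\lambda^*_v=1/3$.
- For $j=1,2,3$, the *group* $B_j$ is a stable set of $m$ nodes, all joined to the two hubs other than $z_j$. Each has $\lambda_v^*=(1-\gamma)/3$.
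- The *lock* $F_j$ is a clique made of two halves $F_j^+$ and $F_j^-$ of $n$ nodes each. Every node of $F_j^+$ is joined to every node of $B_j$. Each lock node has $\lambda^*_v=\delta$.
- Each node of $F_j^\pm$ has its own pendant neighbours, called *sensors*, one for each entry $b_i^\pm$ of the list $b^\pm$. That sensor has $\lambda_v^*=b_i^\pm$.

*Branch* $j$ consists of $B_j$, $F_j$ and the sensors of $F_j$. A lock is *closed* if a node of $F_j^+$ is active, *open* if a node of $F_j^-$ is active, and *idle* otherwise. We take $\lambda=\rho\lambda^*$ and write
$$Z_j=q_{z_j},\qquad W=Z_1+Z_2+Z_3,\qquad Y_j=\min_{y\in B_j}q_y,\qquad \lambda_B=(1-\gamma)\rho/3 .$$

The next two lemmas are proved in the appendix.

**Lemma 2.1.** *The graph $G$ is connected, $\lambda^*$ is critical, and the spectral gap of the schedule with frozen queues is at least $c_G\|q+1\|_\infty^{-2a}$.*

Let $p_a(\lambda)$ be the stationary probability that an isolated node with arrival rate $\lambda\in[0,1)$ is inactive, and let $f_a=\log p_a$.

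**Lemma 2.2.** *Let $a\in(0,1)$.*

1. *From any initial state, the probability that the isolated node is inactive at time $t$ tends to $p_a(\lambda)$, uniformly in $\lambda\in[0,1/2]$.*
2. *The function $f_a$ is real analytic on $[0,1)$, including at $0$.*
3. *We have $p_a(\lambda)=1-\lambda-e_a(\lambda)$, where $-\log e_a(\lambda)\asymp(1-\lambda)^{1-1/a}$ as $\lambda\uparrow1$.*

### 2.2 Main result

**Theorem 2.3.** *Let $a\in(0,1)$, and let $I_+\subset(0,1)$ and $I_-\subset(3/4,1)$ be disjoint compact sets. There are a connected graph admitting $\beta=2$ and a critical vector $\lambda^*$ such that QB-CSMA with arrival rates $\rho\lambda^*$ is*

- *positive recurrent for every $\rho\in I_+$;*
- *linearly unstable for every $\rho\in I_-$.*

**Theorem 2.4.** *Let $J_+$ and $J_-$ be disjoint finite subsets of $(0,1)\times(3/4,1)$. There are a connected graph admitting $\beta=2$ and a critical vector $\lambda^*$ such that QB-CSMA with exponent $a$ and arrival rates $\rho\lambda^*$ is positive recurrent for $(a,\rho)\in J_+$ and linearly unstable for $(a,\rho)\in J_-$.*

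Both follow from one statement about the network of Section 2.1. Put
$$p_\pm=\prod_ip_a(\rho b_i^\pm).$$

**Theorem 2.5.** *Let $\mathcal A\subset(0,1)$ be finite and $\gamma\in(0,1/8)$. There are $m$ and $\theta>0$ with the following property. For all lists $b^\pm$, one can choose $n$ and $\delta$ so that, for all $a\in\mathcal A$ and $\rho\in[\gamma,1-\gamma]$:*

- *(I) if $p_-\le\theta p_+$, the network is positive recurrent;*
- *(II) if $p_+\le\theta p_-$ and $\rho\ge3/4+\gamma$, the network is linearly unstable.*

Here is the heuristic. Suppose that the hub queues are of order $N$. While $z_1$ holds the channel, $B_2$ and $B_3$ collect backlogs of order $N^a$, which are invisible on the fluid scale. If $am>1$, a group that obtains the channel keeps it until this backlog is nearly cleared.

If the locks are open, both groups start when $z_1$ stops, and together they block all three hubs. The triangle then loses a fraction $\lambda_B$ of its time, which is too much when $\rho+\lambda_B>1$. If the locks are closed, the channel passes directly from hub to hub, and $B_j$ is cleared at no cost while $z_j$ is active.

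A lock is mostly closed or mostly open according to which of its halves has more nodes with no active sensor. This is decided by $p_+/p_-$, whose dependence on $\rho$ and $a$ we control through the lists.

### 2.3 Preliminary results

Throughout, $a$ and $\rho$ lie in $(0,1)$.

#### 2.3.1 Local averages

Let $t(x)=(1+|x|)^{(1+a)/2}$, so that $|x|^a\ll t(x)\ll|x|$. Given states $x_k$ with $|x_k|\to\infty$, put $t_k=t(x_k)$. For bounded $f$, define
$$\langle f\rangle=\lim_k\frac1{t_k}\,\mathbb E_{x_k}\int_0^{t_k}f(X(t))\,\mathrm dt ,$$
the limit being taken along a fixed free ultrafilter. We call such a functional a *local average*. The same notation is used for uniformly bounded functions that depend on $k$.

Finite sets have average zero. For bounded $f$ and fixed $t$, we have $\langle Lf\rangle=0$ and $\langle P_tf\rangle=\langle f\rangle$. In particular,
$$\text{if }\ \mathbb P_x(X(1)\in A')\ge c\ \text{ for all }x\in A,\ \text{ then }\ \langle\mathbf 1_A\rangle\le\langle\mathbf 1_{A'}\rangle/c. \tag{1}$$

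Let $\mathbf z$ be the indicator vector of the hubs. Let $\mathcal G$ be the cone of nonnegative Lipschitz functions of $q$ that vanish at all multiples of $\mathbf z$. We write $f\preceq f'$ if there is $g\in\mathcal G$ such that
$$\langle f+Lg\rangle\le\langle f'\rangle\quad\text{for every local average.}$$
These inequalities can be added, chained and multiplied by positive constants. They let us assemble a Lyapunov function one term at a time. The next lemma is a form of the classical drift criteria [10, 11].

**Lemma 2.6.** *Let $c>0$. If $LW\preceq-c$, the network is positive recurrent. If $-LW\preceq-c$, it is linearly unstable.*

**Proof.** There is $g\in\mathcal G$ such that $h=g+W$, respectively $h=g-W$, has $\langle Lh\rangle\le-c$ for every local average. Outside a finite set we then have
$$\mathbb E_xh(X(t(x)))-h(x)\le-\tfrac c2\,t(x),$$
because infinitely many exceptions would define a local average with $\langle Lh\rangle\ge-c/2$. Put $\tau_0=0$ and $\tau_{i+1}=\tau_i+t(X(\tau_i))$.

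In the first case $h\ge0$, so the finite set is reached in mean time at most $2h(x)/c$. Each state has finitely many successors, and positive recurrence follows.

In the second case $h(N\mathbf z)=-3N$. Take a positive vector $q^0$ so close to $\mathbf z$ that $h(X(0))\le-2N$ and $|X(0)|\le4N$ for large $N$. Let $\nu$ be the first $i$ such that
$$h(X(\tau_i))>-N-c\tau_i/4\quad\text{or}\quad|X(\tau_i)|>5N+2|\lambda|\tau_i .$$
For $i<\nu$ we have $|X(\tau_i)|\ge-h(X(\tau_i))\ge N$, so the drift bound applies. Also $\tau_{i+1}-\tau_i=O((N+\tau_i)^{(1+a)/2})$.

The centred increments $D_i$ of $h(X(\tau_i))$ have conditional variance $O((\tau_{i+1}-\tau_i)^2)$. Hence the martingale $\sum_{i<k\wedge\nu}D_i/(N+\tau_{i+1})$ has variance
$$O\Big(\int_0^\infty(N+t)^{(a-3)/2}\,\mathrm dt\Big)=O(N^{(a-1)/2}).$$
By Doob's inequality and summation by parts, $\sup_{k\le\nu}|\sum_{i<k}D_i|/(N+\tau_k)\to0$ in probability. Together with the law of large numbers for arrivals, this gives $\mathbb P(\nu=\infty)\to1$.

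The law of large numbers for potential services controls the times between the $\tau_i$. So, with probability tending to one, $|X(t)|\ge N/2+ct/8$ for all $t$. This gives both transience and the bound on fluid limits. ∎

#### 2.3.2 Large queues

For $K\ge1$, let $\chi_K(s)=\min(1,s^+/K)$ and $\Phi_K(s)=\int_{-\infty}^s\chi_K$. If $h$ has jumps of size at most one and total jump rate at most $r$, then
$$L\Phi_K(h)\le\chi_K(h)\,Lh+r/(2K). \tag{2}$$

A group is *off* if none of its nodes is active, and *full* if $\xi_y=1$ for all its nodes. It is *$K$-light* if each of its active nodes has fewer than $2K$ jobs.

If a group is $K$-light at time $0$, it is off throughout $[1/2,1]$ on the following *switch-off event*. During $[0,1]$ the group has no arrival, and the clocks of its initially inactive nodes do not ring. The clock of each initially active node rings once, before time $1/2$, with a mark above $\Psi_+(2K)$. This event has probability at least some $c_K>0$ that depends only on $a$, $m$ and $K$.

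**Lemma 2.7.** *For every node $v$ and every group $B_j$,*
$$\langle\chi_K(q_v)\iota_v\rangle\le4K^{-a}, \tag{3}$$
$$\mathbf 1\{B_j\text{ is neither full nor }K\text{-light}\}\preceq10m^2K^{-a}. \tag{4}$$
*If $v$ is a sensor of the lock node $u$, then*
$$\chi_K(q_v)\preceq2\chi_K(q_v)\sigma_u+10K^{-a}. \tag{5}$$

**Proof.** Since $\chi_K\Psi_-\le K^{-a}$, we have $L[\sigma_v\chi_K(q_v)]\ge\frac12\chi_K(q_v)\iota_v-2K^{-a}$. The left side has average zero, which gives (3).

Let $y,y'\in B_j$ and $\chi=\chi_K(q_y-q_{y'})\le\chi_K(q_y)$. If $y'$ is active and $y$ is not, then $y$ is waiting. By (2),
$$L\Phi_K(q_y-q_{y'})\le\chi\iota_y-\chi\sigma_y(1-\xi_{y'})+2/K .$$
So $\chi\sigma_y(1-\xi_{y'})\preceq6K^{-a}$. If $\sigma_y=1$, $q_y\ge2K$ and $\xi_{y'}=0$, then either $\chi=1$, or $y'$ is waiting with $q_{y'}\ge K$. Using (3) and summing over pairs gives (4).

For a sensor, $\lambda_v\le1/2$ and $1-\sigma_v=\sigma_u+\iota_v$. Thus $L\Phi_K(q_v)\le\chi_K(q_v)(\sigma_u+\iota_v-\frac12)+1/K$, which gives (5). ∎

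**Lemma 2.8.** *Let $am>1$. Suppose that all nodes of $B_j$ are active at time $0$ and $Y_j\ge s$. With probability tending to one as $s\to\infty$, uniformly over such states, $B_j$ is never off before time*
$$t^*=(1-\gamma/20)\,s/(1-\lambda_B).$$

**Proof.** By the law of large numbers, with probability tending to one all queues of $B_j$ stay above $\gamma s/40$ until $t^*$. Until the group is off, none of its neighbours is active. So a node of $B_j$ can be inactive only if its latest mark exceeds $1-\omega$, where $\omega=(\gamma s/40)^{-a}$. The mean number of rings in $[0,t^*]$ after which all $m$ latest marks exceed $1-\omega$ is at most $mt^*\omega^m$, which tends to zero. ∎

## 3 Prescribed loads and exponents, Theorems 2.3 and 2.4

In both proofs, choose $\gamma$ so that all prescribed loads lie in $[\gamma,1-\gamma]$ and the unstable ones are at least $3/4+\gamma$. It is enough to find a finite sum
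$$H(a,\rho)=\sum_ic_if_a(b_i\rho),\qquad b_i\in(0,1/2], \tag{6}$$
that is positive where we want stability and negative where we want instability.

Indeed, by compactness the $c_i$ may be taken rational. After multiplication by a large integer, they are integers and $|H|\ge\log(1/\theta)$ on the prescribed set. Put $|c_i|$ copies of $b_i$ in $b^+$ if $c_i>0$, and in $b^-$ if $c_i<0$. Then $H=\log(p_+/p_-)$, and Theorem 2.5 and Lemma 2.1 apply. It matters here that $\theta$ does not depend on the lists.

**Proof of Theorem 2.3.** The sets $I_+$ and $I_-$ are at positive distance. So there are points $r_1<\dots<r_d$ outside them that cut $(0,1)$ into intervals meeting, alternately, only one set and only the other.

By Lemma 2.2, $f_a$ is analytic and unbounded on $[0,1)$, so it is not a polynomial. Choose $k_0<\dots<k_d$ with $f_a^{(k_i)}(0)\ne0$. Some nonzero combination of $\rho^{k_0},\dots,\rho^{k_d}$ vanishes at $r_1,\dots,r_d$. By Descartes' rule of signs, these are its only positive roots and they are simple. Up to a sign, this polynomial is therefore positive on $I_+$ and negative on $I_-$.

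Finally, as $h\downarrow0$,
$$h^{-k}\sum_{i=0}^k(-1)^{k-i}\binom ki f_a((i+1)h\rho)\longrightarrow f_a^{(k)}(0)\,\rho^k$$
uniformly in $\rho\in[0,1]$. So the polynomial is a uniform limit of sums (6), and one of these has the required signs. ∎

**Proof of Theorem 2.4.** Let $J=J_+\cup J_-$. It suffices to show that the vectors $(f_a(b\rho))_{(a,\rho)\in J}$, for $b\in(0,1/2]$, span $\mathbb R^J$.

If they do not, there is a nontrivial identity $\sum_Jc_{a,\rho}f_a(b\rho)=0$. Let $\rho^*$ be the largest load with a nonzero coefficient. By analyticity the identity holds for all $0\le b<1/\rho^*$. The terms with $\rho<\rho^*$ are analytic at $b=1/\rho^*$. Hence
$$U(\lambda)=\sum_ac_{a,\rho^*}f_a(\lambda)$$
extends analytically across $\lambda=1$.

By Lemma 2.2, $f_a(\lambda)=\log(1-\lambda)-u_a(\lambda)$ with $u_a\sim e_a/(1-\lambda)$. The functions $u_a$ are positive and vanish faster than any power of $1-\lambda$, and $u_a=o(u_{a'})$ for $a<a'$.

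Since $U$ is bounded near $1$, we get $\sum_ac_{a,\rho^*}=0$. Then $U=-\sum_ac_{a,\rho^*}u_a$ vanishes to infinite order at $1$, so it is identically zero. This is impossible, because the term with the largest $a$ and a nonzero coefficient dominates the others. ∎

## 4 Closed and open locks, Theorem 2.5

Fix $m\ge240/\gamma$ with $am>1$ for all $a\in\mathcal A$. In this section, $c$ and $C$ denote positive constants that depend only on $\mathcal A$, $\gamma$ and $m$. In particular, **they do not depend on the locks or the sensors**.

Let $\epsilon\le1/64$ be a small parameter, to be fixed at the end, and put
$$T=1/\epsilon,\qquad R=\epsilon^{-1/2},\qquad\zeta=\gamma^3/16 .$$
We use two events:

- $\mathcal S_j$: the group $B_j$ is off at time $0$, and lock $j$ is closed at every ring of a clock of $B_j$ in $[0,T]$;
- $\mathcal C_j$: lock $j$ is closed at some time in $[0,T]$.

All we need about the locks is the next lemma, proved in Section 5.

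**Lemma 4.1.** *Given $\epsilon$, there is $\theta>0$ with the following property. For all lists $b^\pm$ there are $n$, $\delta$ and $K_1\ge1$ such that, for all $a\in\mathcal A$, $\rho\in[\gamma,1-\gamma]$ and $j$:*

- *(L1) $\mathbf 1\{z_j\text{ is active and some }y\in B_j\text{ is inactive with }q_y\ge K_1\}\preceq\epsilon$;*
- *(L2) $\mathbf 1\{\text{some queue of branch }j\text{ is at least }K_1+\max_{y\in B_j}q_y\}\preceq\epsilon$;*
- *(L3) if $p_-\le\theta p_+$, then $\mathbf 1\{B_j\text{ is not full}\}\,\mathbb P_\bullet(\mathcal S_j^c)\preceq\epsilon$;*
- *(L4) if $p_+\le\theta p_-$, then $\mathbb P_\bullet(\mathcal C_j)\preceq\epsilon$.*

From now on we work with such a network.

### 4.1 The hub queues are comparable

**Lemma 4.2.** *There are $\eta,\epsilon_0>0$, depending only on $\mathcal A,\gamma,m$, such that for $\epsilon\le\epsilon_0$ the set*
$$\mathcal B=\Big\{\min_jZ_j\ge\eta W/2,\ \ W\ge|x|/(2|V|)\Big\}$$
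*satisfies $\mathbf 1_{\mathcal B^c}\preceq\zeta$.*

**Proof.** Let $\eta\le\gamma^2/6$. We first show that a small hub is rarely active while its group is off. Let $A$ be the set where $z_j$ is active, $B_j$ is off and $1+Z_j\le\eta W$. It is covered by the two sets $A_i=A\cap\{Z_i\ge W/3\}$, $i\ne j$. Put
$$h_i=(1+Z_i)^a(\sigma_{z_i}+\kappa\iota_{z_i}),\qquad\kappa=1/(4m+5).$$

Services at $z_i$ and its deactivation each contribute at least $-1$ to $Lh_i$. When $z_i$ is waiting, the changes of schedule contribute a nonnegative amount, since $z_i$ has $2m+2$ neighbours and $(1-\kappa)/2=(2m+2)\kappa$. On $A_i$ all groups are off, so the deactivation of $z_j$ makes $z_i$ waiting. Hence
$$Lh_i\ge-2+\tfrac\kappa2(3\eta)^{-a}\mathbf 1_{A_i}.$$
As $\mathbb E_{x_k}h_i(X(t_k))=o(t_k)$, Dynkin's formula gives $\langle\mathbf 1_A\rangle\le C\eta^a$.

Now apply (1), using the switch-off event together with the event that no Poisson process of a hub has a point in $[0,1]$. This gives
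$$\big\langle\mathbf 1\{z_j\text{ active},\ B_j\ K\text{-light},\ 1+Z_j\le\eta W\}\big\rangle\le C\eta^a/c_K. \tag{7}$$

For $y\in B_j$, let $\Delta_y=\eta W+q_y-Z_j-K_1-1$, so that $\Phi_K(\Delta_y)\in\mathcal G$. Since $\rho/3-\lambda_B\ge\gamma^2/3$,
$$L\Delta_y\le-\gamma^2/6+\sigma_{z_j}(1-\xi_y).$$
Suppose that $\Delta_y>0$ and $\sigma_{z_j}(1-\xi_y)=1$. If $q_y\ge K_1$, the state lies in the set of (L1). Otherwise $1+Z_j\le\eta W$ and $B_j$ is not full. So (2), (4) and (7) give
$$\mathbf 1\{\Delta_y\ge K\}\preceq C(\epsilon+K^{-a}+\eta^a/c_K).$$

Choose $K$, then $\eta$ and $\epsilon_0$, so that these $3m$ bounds and the three bounds (L2) sum to at most $\zeta$. Outside the corresponding sets, there is a constant $K'$ such that every $Z_j$ is at least $\eta W-K'$ and every queue is at most $W+K'$. All but finitely many such states lie in $\mathcal B$. ∎

Call a local average *balanced* if $\langle\mathbf 1_{\mathcal B}\rangle>0$. Any other average has $\langle\mathbf 1_{\mathcal B^c}\rangle=1$. So, for $f\le1$ and $f'\ge0$,
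$$\text{if }\langle f\rangle\le\langle f'\rangle\text{ for all balanced averages, then }f\preceq f'+\zeta. \tag{8}$$

For a balanced average, $x_k$ is within distance $O(t_k)$ of $\mathcal B$ along the ultrafilter. Put $M=W(x_k)^a$. Then $1\ll M\ll t_k$, and $t_k$ is polynomial in $M$.

By Chernoff bounds, the following holds outside an event whose probability decays faster than any power of $t_k$. In every subinterval of $[0,2t_k]$ of length at least $\sqrt M$, each arrival or potential service process of a hub or a group node has its mean number of points up to a factor $1\pm\gamma/20$. The exceptional event contributes $o(1)$ to the expectations below, and we omit it.

On $[0,2t_k]$, each hub queue then equals its initial value times $1+o(1)$. So an active hub deactivates at a rate between $c/M$ and $C/M$. Also $\langle\iota_{z_j}\rangle=0$, by (3) with $K\to\infty$.

A *burst* is an activity period of a hub. A *gap* is a maximal interval spent in the set $\mathcal O=\{\text{no hub is active}\}$.

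### 4.2 Proof of (I)

Assume $p_-\le\theta p_+$. Let $\mathcal X$ be the union over $j$ of the sets in (L1) and of the sets where $B_j$ is neither off nor full. Put
$$\phi=\sum_j\mathbf 1\{B_j\text{ off}\}\,\mathbb P_\bullet(\mathcal S_j^c).$$
By (L1) and (L3), $\mathbf 1_{\mathcal X}\preceq6\epsilon$ and $\phi\preceq3\epsilon$.

Let $\mathcal N$ be the set where no group is full, and let $\Sigma=Y_1+Y_2+Y_3$. At a given state, choose $y_j\in B_j$ attaining $Y_j$. Then $\Sigma\le\sum_jq_{y_j}$ everywhere, with equality at that state. Since $3\lambda_B\le1-\gamma$, at that state
$$L\Sigma\le L\sum_jq_{y_j}\le-\gamma+\mathbf 1_{\mathcal N}. \tag{9}$$

**Step 1: a group with a long backlog is not left unserved.** We claim that for a balanced average,
$$\big\langle\mathbf 1\{\text{all groups off},\ Y_j\ge RM\}\big\rangle\le C\big(1/R+\langle\mathbf 1_{\mathcal X}\rangle\big). \tag{10}$$
The part of this set where no hub is active has average zero, since the hubs are then waiting. The part where $z_j$ is active lies in $\mathcal X$ for large $k$. Let $A$ be the remaining part.

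While the process is in $A$, the active hub deactivates at rate at least $c/M$. After such a deactivation, the following has conditional probability at least $c$. The first ring among the $3m+3$ hub and group clocks comes within one time unit and activates $z_j$, and $z_j$ then stays active during an interval of length $M$. Call this a success. The mean number of successes coming from $[0,t_k]$ is at least $(c\langle\mathbf 1_A\rangle-o(1))t_k/M$.

The intervals of distinct successes are disjoint. Each starts with $B_j$ off and has $Y_j\ge RM/2$ throughout. If the nodes of $B_j$ are never all active during such an interval, the whole interval is spent in $\mathcal X$. The mean number of these intervals is at most $(\langle\mathbf 1_{\mathcal X}\rangle+o(1))t_k/M$.

Every other interval contains a *capture*: a time at which $Y_j\ge RM/2$ and the nodes of $B_j$ are all active for the first time since the group was last off. Captures are stopping times. By Lemma 2.8, each is followed with conditional probability at least $1/2$ by a period of length $RM/4$ in which the group is never off. Such a period contains no further capture. So the mean number of captures in $[0,2t_k]$ is at most $Ct_k/(RM)$, which proves (10).

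**Step 2: $\Sigma$ is at most of order $W^a$.** Choose $K_0$ with $4RaK_0^{a-1}\le\gamma/2$, and put
$$\Xi=\Sigma-4R(K_0+W)^a .$$
Then $\Phi_R(\Xi)\in\mathcal G$. The function $\Phi_R$ is nondecreasing, and $W$ decreases at rate at most one. So (2) and the comparison used for (9) give
$$L\Phi_R(\Xi)\le\chi_R(\Xi)\,(\mathbf 1_{\mathcal N}-\gamma/2)+C/R .$$
On $\mathcal N\setminus\mathcal X$ all groups are off. For a balanced average, $\Xi>0$ implies $\max_jY_j\ge RM$ when $k$ is large. We can therefore bound $\chi_R(\Xi)\mathbf 1_{\mathcal N}$ by (10) and (8), and obtain
$$\mathbf 1\{\Xi\ge R\}\preceq2\zeta/\gamma+C\sqrt\epsilon. \tag{11}$$

**Step 3: gaps take little time.** Fix a balanced average. A gap that follows a burst of $z_i$ is *lost* from the first time that a group node adjacent to $z_i$ activates during it. A gap in progress at time $0$ is declared lost. Before a gap is lost, $z_i$ is waiting, so only the lost parts contribute to $\langle\mathbf 1_{\mathcal O}\rangle$.

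Suppose that $z_i$ deactivates from the state $x$. Both groups adjacent to $z_i$ are off. For such a group, $\mathbb P_x(\mathcal S_j)$ does not depend on the hubs, because the group stays off until $\mathcal S_j$ is violated.

The gap is not lost if both events $\mathcal S_j$, $j\ne i$, occur and the clock of $z_i$ rings within time $T$ with a mark below $1/2$. So it is lost with probability at most $\phi(x)+e^{-T/2}$. The mean number of lost gaps is therefore at most
$$C\big(\langle\phi\rangle+\epsilon+o(1)\big)\,t_k/M .$$

Let $h=\min(\Sigma,5RM)$. By (9), on $\mathcal O$ we have
$$Lh\le-\gamma+\mathbf 1_{\mathcal X}+\iota_{z_1}+\mathbf 1\{\Sigma\ge5RM\}.$$
For large $k$, $\Sigma\ge5RM$ implies $\Xi\ge R$. Over each lost part of a gap, $h$ decreases by at most $5RM$. Applying Dynkin's formula on these intervals and summing, we get
$$\gamma\langle\mathbf 1_{\mathcal O}\rangle\le CR\big(\langle\phi\rangle+\epsilon\big)+\langle\mathbf 1_{\mathcal X}\rangle+\langle\mathbf 1\{\Xi\ge R\}\rangle .$$
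By (8) and (11), $\mathbf 1_{\mathcal O}\preceq3\zeta/\gamma^2+C\sqrt\epsilon$.

Outside a finite set, $LW\le-\gamma+\mathbf 1_{\mathcal O}+\mathbf 1_{\mathcal B^c}$. Hence
$$LW\preceq-3\gamma/4+C\sqrt\epsilon .$$
For $\epsilon$ small enough, Lemma 2.6 gives positive recurrence. ∎

### 4.3 Proof of (II)

Assume $p_+\le\theta p_-$ and $\rho\ge3/4+\gamma$, so that $\rho+\lambda_B\ge1+\gamma$. Put
$$\psi=\sum_j\mathbb P_\bullet(\mathcal C_j),\qquad r=\frac{\lambda_B}{1-\lambda_B}\le\frac12 .$$
By (L4), $\psi\preceq3\epsilon$. Take $\epsilon$ so small that $2me^{-T/2}\le\gamma/20$. Fix a balanced average and let $u=1-\langle\mathbf 1_{\mathcal O}\rangle$.

On average, at most $Ct_k/M$ bursts meet $[0,t_k]$. Up to time $2t_k$, the length of each is dominated by an exponential variable of mean $CM$. Call such a burst *regular* if its length $\ell$ lies in $[\sqrt M,RM]$. The shorter bursts have mean total length $o(t_k)$, and the longer ones at most $Ct_k/R$. So the regular bursts have mean total length at least $(u-C/R-o(1))t_k$.

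Suppose that a regular burst of $z_i$ ends from the state $x$. The two groups $B_j$, $j\ne i$, were not served during the burst, so both have $Y_j\ge(1-\gamma/20)\lambda_B\ell$. Restart time at the end of the burst, and consider four events.

1. *Neither of the two locks is closed during $[0,T]$.* This fails with probability at most $\psi(x)+o(1)$. Indeed, run the process from $x$ with the same Poisson processes. There $z_i$ stays active on $[0,T]$ with probability $1-o(1)$, which keeps both groups off. A group acts on its lock only by preventing it from closing. So a lock that is never closed in that process follows the same path in ours.
2. *Each of the two groups has a ring with mark below $1/2$ before the first ring of a hub clock.* This fails with probability at most $12/m\le\gamma/20$.
3. *Each of their $2m$ nodes has such a ring in $[0,T]$.* This fails with probability at most $\gamma/20$.
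4. *None of these nodes deactivates in $[0,T]$.* This fails with probability $o(1)$.

Every hub is adjacent to one of the two groups. So on these four events no hub activates in $[0,T]$, and all $2m$ nodes are active at time $T$. Lemma 2.8 now shows that the gap, truncated at length $r\ell$, has conditional mean length at least
$$(1-\gamma/4-\psi(x))\,r\ell$$
for large $k$.

These truncated gaps are disjoint and end by time $t_k+2RM$. Since $\ell\le RM$ and bursts end at rate at most $C/M$, the terms $\psi(x)\ell$ have mean sum at most $(CR\langle\psi\rangle+o(1))t_k$. Summing over the regular bursts,
$$1-u\ge r(1-\gamma/4)(u-C/R)-CR\langle\psi\rangle .$$
As $1/(1+r)=1-\lambda_B$, this gives
$$u\le1-\lambda_B+\gamma/8+C/R+CR\langle\psi\rangle .$$
Finally $-LW\le1-\mathbf 1_{\mathcal O}-\rho$, so (8) yields
$$-LW\preceq-\gamma+\gamma/8+\zeta+C\sqrt\epsilon .$$
For $\epsilon$ small enough, Lemma 2.6 gives linear instability.

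All the conditions imposed on $\epsilon$ in this section involve only $\mathcal A$, $\gamma$ and $m$. Fixing such an $\epsilon$ and taking $\theta$ from Lemma 4.1 completes the proof of Theorem 2.5. ∎

## 5 Behaviour of the locks

It remains to prove Lemma 4.1. We work in one branch and drop the index $j$. The parameters are chosen in the order $\theta$, the lists, $n$, $K_1$, $\delta$. All estimates are uniform in $a\in\mathcal A$ and $\rho$.

The test function $\sum_{u\in F}q_u$ gives
$$\sum_{u\in F}\xi_u\preceq2n\delta. \tag{12}$$

### 5.1 Coupling with isolated sensors

Let $N_\pm$ be the number of nodes of $F^\pm$ with no active sensor. Let $\mathcal E$ be the event that, throughout $[0,T]$, we have $np_\pm/2\le N_\pm\le2np_\pm$ for both signs, and every active lock node is empty.

**Lemma 5.1.** *Fix the lists and $\kappa>0$. If $n$ is large enough, and $\delta$ is small enough given $n$, then $\mathbb P_\bullet(\mathcal E^c)\preceq\kappa$.*

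**Proof.** Let $l\ge1$ bound the lengths of the lists, and let $p_*>0$ be a uniform lower bound for $p_\pm$. Fix a sign and put $d=|N_\pm/n-p_\pm|$.

Given $\kappa'>0$, choose $K$ with $10lK^{-a}\le\kappa'$. By Lemma 2.2 there is a time $t$ with the following property. If the sensors of one lock node evolve in isolation from queues below $K$, they are all inactive at time $t$ with probability within $\kappa'$ of $p_\pm$.

Couple each sensor with an isolated copy that has the same initial state and the same Poisson processes. The copies are independent. A sensor agrees with its copy on $[0,t]$ unless its lock node is active at some time in $[0,t]$. As $F$ is a clique, the mean number of such lock nodes is at most $1+t$. Therefore
$$P_td\le\kappa'+\frac1{\sqrt n}+\frac{1+t}n+\frac1n\sum_v\chi_K(q_v),$$
where $v$ ranges over the sensors of $F^\pm$. By (5), the last term is $\preceq2l/n+\kappa'$. So $d\preceq3\kappa'$ for large $n$.

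Take a grid in $[0,T]$ with mesh at most $p_*/(8l)$. The number $N_\pm$ changes only at rings of at most $nl$ clocks, and by at most one each time. With probability tending to one as $n\to\infty$, it moves by at most $np_*/4$ in each cell. At a grid point $s$, the probability that $d>p_*/4$ is at most $4P_sd/p_*\preceq12\kappa'/p_*$. The grid does not depend on $\kappa'$, so a small $\kappa'$ takes care of the conditions on $N_\pm$.

Finally, a lock node that is active and nonempty stays so for one time unit with probability at least $e^{-2}$. By (12), the probability of seeing such a node in $[0,T]$ is $\preceq2e^2(T+1)n\delta$. ∎

### 5.2 Proof of Lemma 4.1

Choose $K$ with $10m^2K^{-a}\le\epsilon/2$, and put $c_*=c_K(1-e^{-1/4})$. Choose $\theta$ and $\kappa$ so that
$$(1+2/c_*)(\kappa+18\theta T)\le\epsilon/2 .$$
These choices do not involve the lists. Given the lists, take $n\ge4m/(\theta p_*)$ and $\delta$ as in Lemma 5.1, and set $\varepsilon(x)=\mathbb P_x(\mathcal E^c)+18\theta T$. Since $F$ is a clique, the mean number of activations in $F$ during $[0,T]$ is at most $1+T\le2T$.

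**Proof of (L3).** An *accident* is an activation in $F^-$, or a ring of a clock of $B$, that occurs while the lock is idle and $B$ is off. In such states, as long as the conditions of $\mathcal E$ hold, accidents occur at rate at most $2np_-+m$, while the lock closes at rate at least $np_+/4$. The ratio of these rates is at most $9\theta$. Comparing compensators, the probability that $\mathcal E$ fails or an accident occurs in $[0,T]$ is at most $\varepsilon(x)$.

Let $D$ be the set where $B$ is off and the lock is not open. Without an accident, the process cannot leave $D$, and $\mathcal S$ occurs if it starts in $D$. So $\mathbf 1_D\mathbb P_\bullet(\mathcal S^c)\le\varepsilon$ and $\mathbf 1_DP_1\mathbf 1_{D^c}\le\varepsilon$. Since $\langle P_1\mathbf 1_D\rangle=\langle\mathbf 1_D\rangle$,
$$\langle\mathbf 1_{D^c}P_1\mathbf 1_D\rangle=\langle\mathbf 1_DP_1\mathbf 1_{D^c}\rangle\le\langle\varepsilon\rangle .$$

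Suppose now that $B$ is $K$-light at time $0$. With probability at least $c_*$, the switch-off event occurs and the node of $F^-$ active at time $1/2$, if there is one, has a ring in $[1/2,1]$ with a mark above $1/2$. If in addition $\mathcal E$ holds and there is no accident, then $X(1)\in D$. Thus $P_1\mathbf 1_D\ge c_*-\varepsilon$ on $K$-light states, and
$$\langle\mathbf 1_{D^c}\mathbf 1\{B\ K\text{-light}\}\rangle\le2\langle\varepsilon\rangle/c_* .$$
With (4), we conclude that
$$\mathbf 1\{B\text{ not full}\}\,\mathbb P_\bullet(\mathcal S^c)\preceq\epsilon/2+(1+2/c_*)(\kappa+18\theta T)\le\epsilon .$$

**Proof of (L4).** While the lock is idle and the conditions of $\mathcal E$ hold, it closes at rate at most $2np_+$ and opens at rate at least $np_-/4$. The ratio is at most $8\theta$. So the probability that $\mathcal E$ fails or a node of $F^+$ activates in $[0,T]$ is at most $\varepsilon(x)$.

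An empty active node deactivates at rate $1/2$. Hence $P_1\mathbf 1_{\rm closed}\le e^{-1/2}\mathbf 1_{\rm closed}+\varepsilon$, and so $\langle\mathbf 1_{\rm closed}\rangle\le3\langle\varepsilon\rangle$. Then
$$\mathbb P_\bullet(\mathcal C)\le\mathbf 1_{\rm closed}+\varepsilon\preceq4(\kappa+18\theta T)\le\epsilon .$$

**Proof of (L1) and (L2).** The graph is now fixed, and $C_G$ denotes constants that depend on it but not on $\delta$ or $K_1$. Let $v$ be a sensor or a group node. Let $A_v$ be the set where $v$ has an active neighbour in the lock and no other active neighbour.

Suppose that this lock node is empty. With probability at least $1/C_G$, it deactivates within one time unit and nothing else happens. Then $v$ is waiting, with the same queue. So (3), (12) and the invariance of averages under $P_1$ give
$$\chi_{K_1}(q_v)\mathbf 1_{A_v}\preceq C_G(\delta+K_1^{-a}).$$

When $z_j$ is active, an inactive node $y\in B_j$ is waiting or the state lies in $A_y$. So the indicator in (L1) is $\preceq C_G(\delta+K_1^{-a})$. By (5), the same bound holds for $\mathbf 1\{q_v\ge K_1\}$ for every sensor $v$.

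It remains to treat a lock node $u$. Fix $y\in B$. We have $L\min(q_u,q_y)\le\delta+\mathbf 1\{q_u>q_y\}(\lambda_B-\xi_y)$, so
$$\tfrac12\mathbf 1\{q_u>q_y\}\preceq\delta+\mathbf 1\{q_u\ge1,\ B\text{ not full}\}.$$
At a cost $C_G(\delta+K_1^{-a})$, we may restrict the last set to states where $B$ is $K_1$-light, all sensors of the branch have fewer than $K_1$ jobs, and any active node of $F$ is empty.

From such a state, with probability bounded below in terms of $G$ and $K_1$, all active nodes of the branch deactivate, $u$ activates, and $\xi_u=1$ at time $1$. By (1) and (12),
$$\mathbf 1\{q_u>q_y\}\preceq C_GK_1^{-a}+C_{G,K_1}\delta .$$
Sum over the nodes of the branch, choose $K_1$ large, and then decrease $\delta$ as needed. This gives (L1) and (L2). ∎

## 6 Conclusion and future research

For $a<1/4$, homogenization describes our networks as long as all queues are of fluid order. Their stability, however, is decided by backlogs of order $N^a$ in the groups and of order one in the sensors. A general extension of [1] beyond the boundary must therefore allow subcritical fluid limits that diverge. It cannot obtain stability by comparison with larger arrival rates, or with a smaller or larger exponent.

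We do not claim that the constant $3/4$ is optimal. It comes from the triangle of hubs, and it would be interesting to know whether other graphs realize every pattern in $(0,1)$. Our graphs are large and depend on the pattern, and we say nothing about loads outside $I_+\cup I_-$. In particular, we do not settle monotonicity on the square, the example discussed in [1].

## Appendix A Proofs of Lemmas 2.1 and 2.2

**Proof of Lemma 2.1.** Connectedness is clear. To serve $\lambda^*$, use each schedule $\{z_j\}\cup B_j$ for a third of the time. Serve each node of $F_j$ for a fraction $\delta$ of the time, while $z_j$ is inactive; this is possible because $2n\delta\le2/3$. Serve each sensor whenever its lock node is inactive. So $\lambda^*$ is in the capacity region. The triangle is saturated, so $\lambda^*$ is critical.

With frozen queues, the schedule is reversible with law $\pi(\sigma)\propto\prod_v(1+q_v)^{a\sigma_v}$. Let $\Lambda=\|q+1\|_\infty^a$, and let $\sigma^*$ maximize $\pi$ among schedules without hubs. There are no edges between branches, so $\sigma^*$ has maximal weight in each branch.

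Join any $\sigma$ to $\sigma^*$ as follows. First remove its hub, if any. Then, in each branch in turn:

1. remove the active lock node, if any;
2. add all group nodes and sensors;
3. remove those that are not in $\sigma^*$;
4. add the lock node of $\sigma^*$, if any.

Every schedule on this path has probability at least $\pi(\sigma)/\Lambda^2$. Activation rates are at least $1/2$, so every edge of the path has conductance at least $\pi(\sigma)/(2\Lambda^2)$. By the Cauchy–Schwarz inequality,
$$\operatorname{Var}_\pi(f)\le\sum_\sigma\pi(\sigma)\big(f(\sigma)-f(\sigma^*)\big)^2$$
is at most $C_G\Lambda^2$ times the Dirichlet form of $f$. ∎

**Proof of Lemma 2.2.** Let $L_\lambda$ be the generator of the isolated node. Fix $\lambda_0\in(0,1)$ and $1<s<\min(6/5,1/\lambda_0)$, and put $w(q,\sigma)=s^q(2-\sigma)$. As $q\to\infty$, the ratio $L_\lambda w/w$ tends to $(s-1)(\lambda-1/s)$ if $\sigma=1$, and to $\lambda(s-1)-1/2$ if $\sigma=0$. So $L_\lambda w\le-cw+C$, uniformly in $\lambda\in[0,\lambda_0]$. From any finite set, the probability of being at $(0,0)$ at time $1$ is also bounded below uniformly.

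Harris' theorem [8] states that under such drift and minorization conditions there is a unique stationary law $\mu_\lambda$, and
$$\|P_tf-\mu_\lambda f\|_w\le C'e^{-c't}\|f\|_w,\qquad\|f\|_w=\sup|f|/w ,$$
with constants that depend only on those in the two conditions. This proves the first claim.

The operators $D_\lambda=\int_0^\infty(P_t-\mu_\lambda)\,\mathrm dt$ and $Af(q,\sigma)=f(q+1,\sigma)-f(q,\sigma)$ are bounded in this norm. We have $L_{\lambda'}=L_\lambda+(\lambda'-\lambda)A$ and $L_\lambda D_\lambda f=\mu_\lambda f-f$. So $\mu_{\lambda'}L_{\lambda'}D_\lambda=0$ gives, for $\lambda'$ near $\lambda$,
$$\mu_{\lambda'}=\mu_\lambda\sum_{k\ge0}\big((\lambda'-\lambda)AD_\lambda\big)^k .$$
Thus $p_a$ is analytic. It is positive, which proves the second claim.

The stationary departure rate is $\lambda$, so $p_a=1-\lambda-e_a$ with $e_a=\mu_\lambda(0,1)$. Let $\lambda\ge1/2$. Let $\nu_q$ be the stationary probability of queue length $q$, and put $h_q=\mu_\lambda(q,0)/\nu_q$. Balance between levels $q-1$ and $q$ for $q\ge1$, and balance at the state $(q,0)$, give
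$$\lambda\nu_{q-1}=(1-h_q)\nu_q,\qquad h_q=\frac{\Psi_-(q)+h_{q-1}}{1+\lambda+h_{q-1}},\qquad h_{-1}=0 .$$
Hence $h_q\le3/5$ and $\frac13\Psi_-(q)\le h_q\le\frac23(\Psi_-(q)+h_{q-1})$. It follows that $h_q\asymp(1+q)^{-a}$ uniformly in $\lambda$, and
$$\lambda^qe^{cq^{1-a}}\le\nu_q/\nu_0\le\lambda^qe^{Cq^{1-a}} .$$
Sum over $q$. The largest term gives a lower bound for $1/\nu_0$, and factoring out $\sup_q\lambda^{q/2}e^{Cq^{1-a}}$ gives an upper bound. Together they yield $\log(1/\nu_0)\asymp(1-\lambda)^{1-1/a}$. Since $e_a=(1-h_0)\nu_0$, the third claim follows. ∎

## References

[1] E. Castiel. Fluid limits for Queue-based CSMA with polynomial rates, homogenization and reflection. arXiv:2011.06397, 2020.

[2] E. Castiel, S. Borst, L. Miclo, F. Simatos and P. Whiting. Induced idleness leads to deterministic heavy traffic limits for queue-based random-access algorithms. arXiv:1904.03980, 2019.

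[3] J. G. Dai, J. J. Hasenbein and J. H. Vande Vate. Stability and instability of a two-station queueing network. *Ann. Appl. Probab.* 14(1), 2004.

[4] V. Dumas. A multiclass network with non-linear, non-convex, non-monotonic stability conditions. *Queueing Systems* 25:1–43, 1997.

[5] U. Feige. Nonmonotonic phenomena in packet routing. *Proc. STOC*, 1999.

[6] J. Ghaderi, S. Borst and P. Whiting. Queue-based random-access algorithms: fluid limits and stability issues. *Stochastic Systems* 4(1):81–156, 2014.

[7] J. Ghaderi and R. Srikant. On the design of efficient CSMA algorithms for wireless networks. arXiv:1003.1364, 2010.

[8] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.

[9] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.

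[10] V. A. Malyshev and M. V. Menshikov. Ergodicity, continuity and analyticity of countable Markov chains. *Trudy Moskov. Mat. Obshch.* 39, 1979.

[11] S. P. Meyn. Transience of multiclass queueing networks via fluid limit models. *Ann. Appl. Probab.* 5(4), 1995.

[12] S. Rajagopalan, D. Shah and J. Shin. Network adiabatic theorem: an efficient randomized protocol for contention resolution. *Proc. SIGMETRICS*, 2009.

[13] D. Shah and J. Shin. Randomized scheduling algorithm for queueing networks. *Ann. Appl. Probab.* 22(1), 2012.
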